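# Isomorphism of Solution Spaces for Intuitionistic Implication is 2-EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Espírito Santo, Matthes and Pinto represent focused proof search for a propositional implicational sequent by one coinductive λ-term, its solution space. Outside the Horn fragment this need not be a regular tree, because hypotheses get duplicated and every copy is a new alternative.

We show that it is nevertheless decidable whether two solution spaces are isomorphic as unordered, unlabelled trees, and whether two sequents have isomorphic posets of partial proofs. Both problems are 2-EXPTIME-complete, already for formulas of order 3. They take polynomial time when the number of distinct formulas that the search can add to the context is bounded. The key fact is that two solution spaces which agree to a doubly exponential depth are isomorphic. Root-preserving embeddability, in contrast, is undecidable.

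The depth bound holds for all vector addition systems with nonnegative polynomial weights. As a consequence, Markovian bisimilarity of labelled Petri nets with rational mass-action rates is decidable and 2-EXPTIME-complete, although ordinary bisimilarity of Petri nets is undecidable.

## 1 Introduction

Two propositions may look unrelated and still pose the same task to someone searching for their proofs. Each choice available for one corresponds to exactly one choice for the other, the resulting subgoals correspond in turn, and so on without end. Such a correspondence matches proofs with proofs, dead ends with dead ends, and infinite attempts with infinite attempts. This paper asks whether its existence can be decided.

The question becomes precise with the *solution spaces* of Espírito Santo, Matthes and Pinto [6]. The solution space of a sequent is a possibly infinite λ-term with finite sums, a *Böhm forest*, which records all alternatives of focused proof search. For Horn sequents it is a regular tree. For full implication, the search may assume the same formula repeatedly, so the sums can grow without bound. The main theorem of [6] gives a finite description of these forests. It uses an operation, *co-contraction*, that supplies the alternatives due to new copies of old hypotheses.

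A finite description does not by itself allow two infinite objects to be compared. For provability, and for finiteness of the set of proofs, one copy of each hypothesis is as good as many. Those problems therefore reduce to finite graphs, and both are PSPACE-complete [23, 11]. An isomorphism has to match the copies one for one, at every depth.

Our main result is that isomorphism of solution spaces is decidable (Theorem 13) and 2-EXPTIME-complete (Theorem 17). Here an isomorphism preserves the tree of goals and alternatives, and ignores formulas, variable names and the order of subgoals. The same results hold for order isomorphism of partial proofs, also when only those that extend to a finite proof are kept. Inspection to a doubly exponential depth always settles the question, and sometimes that much is needed. Whether one solution space embeds into another is undecidable (Theorem 18).

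The idea is to read co-contraction as a translation of the vector that counts hypotheses. Agreement to depth $k$ is then a system of polynomial equations on two such vectors, so it defines a descending chain of algebraic sets. Translations preserve dimension and commute with each other, and these two facts bound the length of the chain. The argument also works when resources are consumed, and so decides bisimilarity of Petri nets whose transitions are weighted by the number of ways to choose their tokens (Theorem 19).

Section 2 recalls solution spaces and defines the comparisons. Section 3 represents proof search by counters with polynomial weights. Section 4 treats first the Horn fragment and then full implication. Section 5 has the lower bounds and Section 6 the application to Petri nets. Related and future work are discussed in Section 7.

## 2 Background

Formulas are built from atoms $p,q,\dots$ with $\supset$. Each has a unique form $\vec A\supset p$, and we say that it *ends in* $p$. Atoms have order $0$, and $\mathrm{ord}(A\supset B)=\max(\mathrm{ord}(A)+1,\mathrm{ord}(B))$. A context $\Gamma$ declares finitely many distinct variables, and $|\Gamma|$ is the set of their types. The size of a sequent $\Gamma\Rightarrow A$ is its number of occurrences of atoms and connectives.

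Proofs are $\eta$-long $\beta$-normal terms, up to renaming of bound variables. They are the cut-free proofs of the variant of Herbelin's calculus $\overline\lambda$ [9] used in [6]. The solution space is defined there corecursively by

$$
\mathcal S(\Gamma\Rightarrow\vec A\supset p)=\lambda\vec x{:}\vec A.\sum_{(y:\vec B\supset p)\in\Delta}y\langle\mathcal S(\Delta\Rightarrow B_j)\rangle_j,
\qquad \Delta=\Gamma,\vec x{:}\vec A .
$$

The abstractions involve no choice, so we identify $\Gamma\Rightarrow\vec A\supset p$ with the atomic sequent $\Delta\Rightarrow p$.

**Definition 1.** The *search tree* $T(\sigma)$ is the unordered, unlabelled rooted tree underlying $\mathcal S(\sigma)$. Its levels alternate between *goals* and *alternatives*, and its root is the goal $\sigma$. A goal $\Delta\Rightarrow p$ has one child for each declaration $y:\vec B\supset p$ in $\Delta$. That alternative has one child $\Delta\Rightarrow B_j$ for each $j$.

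Two solution spaces are *isomorphic* if their search trees are isomorphic as rooted trees. One can also compare sequents through their terms alone.

**Definition 2.** A *partial proof* of $\Gamma\Rightarrow\vec A\supset p$ is either a hole $\Omega$, or a finite term $\lambda\vec x.\,y\langle t_j\rangle_j$ where $(y:\vec B\supset p)\in\Delta$ and each $t_j$ is a partial proof of $\Delta\Rightarrow B_j$. The partial proofs of $\sigma$, ordered by filling holes, form a poset $P(\sigma)$. Its subposet $P^+(\sigma)$ consists of $\Omega$ and the partial proofs that extend to a proof without holes.

Let $T^\circ(\sigma)$ be $T(\sigma)$ without its childless non-root goals. Let $T^+(\sigma)$ be the *pruned* tree, obtained from $T(\sigma)$ by deleting each alternative that has an unprovable child, together with its descendants.

**Lemma 3.** $P(\sigma)\cong P(\tau)$ iff $T^\circ(\sigma)\cong T^\circ(\tau)$. Likewise, $P^+(\sigma)\cong P^+(\tau)$ iff $T^+(\sigma)\cong T^+(\tau)$.

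*Proof.* A partial proof amounts to a finite set of alternatives of $T^\circ$ that contains the alternatives above each of its members and at most one child of each goal. The order is inclusion. The elements of $P^+$ are the sets of this kind in $T^+$, because every non-root goal of $T^+$ is provable. So each tree determines its poset.

Conversely, for an alternative $a$, let $\bar a$ consist of the alternatives on the path from the root to $a$. The sets $\bar a$ are exactly the elements that cover a unique element, and their order gives the ancestor relation. Distinct $a,b$ are children of the same goal iff $\bar a,\bar b$ cover the same element and have no common upper bound. Every non-root goal of $T^\circ$ or $T^+$ has a child, so this recovers the tree. ∎

Write $[S_1,\dots,S_k]_j$ for the tree whose root has $j$ childless alternatives and $k$ further alternatives, the $i$-th of which has the single subtree $S_i$. An omitted index is $1$.

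**Example 4.** Consider

$$
A=((p\supset p)\supset p)\supset p,\qquad
B=((q\supset q)\supset p)\supset((p\supset p\supset q\supset p)\supset q)\supset p .
$$

After $k$ uses of its first hypothesis, the search for $A$ has goal $p$ and $k$ variables of type $p$. So its tree is $S_0$, where $S_k=[S_{k+1}]_k$. This tree is not regular.

The search for $B$ alternates between its two hypotheses. After $2k$ steps the goal is $p$, with $2k$ variables of type $p$. After $2k+1$ steps the goal is $q$, with $2k+1$ variables of type $q$. Its tree is again $S_0$.

Two trees *agree to depth $k$* if their truncations at depth $k$ are isomorphic. An *embedding* is an injection that preserves the root and the parent relation.

**Lemma 5.** Finitely branching trees that agree to every depth are isomorphic. If every truncation of one embeds into the other, so does the whole tree.

*Proof.* The isomorphisms, or embeddings, of the truncations form an infinite, finitely branching tree under restriction. Apply König's lemma. ∎

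## 3 Polynomial representation of proof search

**Definition 6.** A *polynomial system* of dimension $d\ge1$ has a finite set $Q$ of states, each with a finite list of *rules*. A rule $\rho$ has a label, a *weight* $f_\rho\in\mathbb Q[x_1,\dots,x_d]$, a *shift* $c_\rho\in\mathbb Z^d$ and a target $q_\rho\in Q$. For all $u\in\mathbb N^d$ we require

$$
f_\rho(u)\ge0,\qquad f_\rho(u)>0\ \text{ implies }\ u+c_\rho\in\mathbb N^d .
$$

A *configuration* is a pair $(q,u)\in Q\times\mathbb N^d$. A rule $\rho$ of $q$ is *active* there if $f_\rho(u)>0$. It then leads to $(q_\rho,u+c_\rho)$ with weight $f_\rho(u)$.

The two requirements are assumptions on the input. They will be evident in our applications.

Let $R$ be an equivalence on configurations. Two configurations are *balanced for $R$* if, for each label and each $R$-class, their active rules with that label leading into that class have the same total weight. We call $R$ a *bisimulation* if all $R$-related configurations are balanced for $R$.

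Let $\sim_0$ relate all configurations, and let $\sim_{k+1}$ relate those balanced for $\sim_k$. By induction, these equivalences decrease and contain every bisimulation. Hence, if ${\sim_L}={\sim_{L+1}}$, then $\sim_L$ is the greatest bisimulation, *bisimilarity*.

Suppose that there is only one label and that the weights take integer values on $\mathbb N^d$. The *unfolding* of $(q,u)$ is the tree whose root has, for each active rule $\rho$, exactly $f_\rho(u)$ copies of the unfolding of $(q_\rho,u+c_\rho)$ as subtrees.

**Lemma 7.** In this situation, two configurations are related by $\sim_k$ iff their unfoldings agree to depth $k$.

*Proof.* By induction on $k$. Two trees agree to depth $k+1$ iff each isomorphism class of depth-$k$ truncations occurs equally often among their immediate subtrees. ∎

A *balance polynomial* is a polynomial in $2d$ variables of the form

$$
g_{I,J}(x,y)=\sum_{\rho\in I}f_\rho(x)-\sum_{\rho\in J}f_\rho(y),
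$$

where $I$ is a set of rules of some state and $J$ is a set of rules of some state. An integer $N\ge3$ *bounds* the system if it is at least $|Q|^2$, the number of distinct balance polynomials, the degree of every weight, and $3\|c_\rho\|_\infty$ for every rule.

Counters are needed only for formulas that the search can add to the context. The *dynamic formulas* of an atomic sequent $\Gamma\Rightarrow p$ form the least set $D$ with this property: if $\vec B\supset q\in|\Gamma|\cup D$ and $B_j=\vec C\supset r$, then all members of $\vec C$ are in $D$. They are subformulas of the sequent.

**Proposition 8.** Let $\sigma,\tau$ have total size $n$ and together at most $d$ dynamic formulas, where $d\ge1$. For each of $T,T^\circ,T^+$ one can construct, in time polynomial in $n2^d$, a one-label polynomial system of dimension $d$ and two configurations that unfold to the trees of $\sigma$ and $\tau$. The weights are affine, and $4n^24^d$ bounds the system.

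*Proof.* List the dynamic formulas as $C_1,C_2,\dots$. Counter $i$ records how many copies of $C_i$ have been added since the root. We describe the system for $\sigma=(\Gamma\Rightarrow p_0)$, and take its disjoint union with the one for $\tau$.

There are goal states $(p,U)$ and alternative states $\langle H,U\rangle$. Here $p$ is an atom of $\sigma$, the formula $H$ is in $|\Gamma|$ or is dynamic for $\sigma$, and $U$ is a set of dynamic formulas of $\sigma$. Let $m(H)$ be the number of variables of type $H$ in $\Gamma$.

- For each $H$ ending in $p$, the state $(p,U)$ has a rule to $\langle H,U\rangle$ with shift $0$. Its weight is $m(H)+x_i$ if $H=C_i$, and $m(H)$ otherwise.
- If $H=\vec B\supset p$, then for each $B_j=\vec C\supset q$ the state $\langle H,U\rangle$ has a rule of weight $1$ to $(q,U\cup\{\vec C\})$. Its shift counts the occurrences of each $C_i$ in $\vec C$.

By Definition 1, $((p_0,\emptyset),0)$ unfolds to $T(\sigma)$. Throughout this unfolding, $|\Gamma|\cup U$ is the set of formulas in the current context.

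For $T^\circ$, delete the rules into those $(q,U)$ for which no formula of $|\Gamma|\cup U$ ends in $q$. For $T^+$, compute the provable goal states as a least fixed point: $(p,U)$ is provable if, for some $H\in|\Gamma|\cup U$ ending in $p$, all targets of $\langle H,U\rangle$ are provable. Then delete the rules into alternative states with an unprovable target.

There are at most $2n2^d$ states in all, and shifts have norm at most $n$. In a balance polynomial, each $x_i$ has coefficient $0$ or $1$, each $y_i$ has coefficient $0$ or $-1$, and the constant term is an integer in $[-n,n]$. So there are at most $(2n+1)4^d$ of them. ∎

**Example 9 (Example 4 continued).** Compare the goal $p$ of $A$, with $x$ variables of type $p$, to the goal $p$ of $B$, with $y$ variables of type $p$ and $z$ of type $q$. Going down the two trees gives the conditions

$$
x=y,\qquad x+1=z+1,\qquad x+2=y+2,\qquad x+3=z+3,\qquad\dots
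$$

No pair of configurations ever recurs, but all the conditions follow from the first two.

## 4 Deciding isomorphism of solution spaces

### 4.1 The Horn case

An atomic sequent with a Horn context has no dynamic formulas. The weights in Proposition 8 are then constant, so the relations $\sim_k$ are decreasing equivalences on the finite set $Q$. Each proper decrease adds a class. Hence $\sim_{|Q|}$ is bisimilarity, and isomorphism can be decided in polynomial time. This is the usual partition refinement for regular trees.

In Example 4, already $\sim_1$ has infinitely many classes. The general proof counts irreducible components of the relation $\sim_k$ in place of its classes.

### 4.2 The depth bound

Write $V(g)\subseteq\mathbb C^m$ for the zero set of a polynomial $g$. A *variety* is a nonempty irreducible Zariski-closed subset of $\mathbb C^m$. We use two standard facts.

1. A variety contained in a finite union of closed sets is contained in one of them. Each closed set has finitely many maximal subvarieties, its *components*, and each of its subvarieties lies in a component.
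2. Let $W$ be a variety on which $g$ does not vanish identically. Every component of $W\cap V(g)$ has dimension $\dim W-1$, and the degrees of these components sum to at most $\deg W\cdot\deg g$.

The second fact combines the principal ideal theorem with Bézout's inequality [8]. Degrees of varieties are positive integers, and $\deg\mathbb C^m=1$.

**Lemma 10 (Chain length).** Let $m\ge1$ and $N\ge3$. Let $S$ be a set of at most $N$ indices, and $\mathcal F$ a set of at most $N$ polynomials in $m$ variables, each of degree at most $N$. Put $E^0_s=\mathbb C^m$ for $s\in S$. Let $E^{k+1}_s$ be given by an expression, independent of $k$, which is a finite union of finite intersections of sets

$$
V(g)\quad(g\in\mathcal F)\qquad\text{and}\qquad E^k_t-c\quad(t\in S,\ c\in\mathbb Z^m,\ \|c\|_\infty\le N/3).
$$

Then $E^k_s=E^L_s$ for all $s$ and all $k\ge L=N^{(6m^2)^{m+1}}$.

*Proof.* By induction, the sets $E^k_s$ are closed and decrease with $k$. For $0\le r\le m$, put

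$$
\mathcal W^k_r=\{(s,W)\mid W\subseteq E^k_s\text{ is a variety of codimension }r\}.
$$

By fact 1, a variety $W$ lies in $E^{k+1}_s$ iff it lies in every term of one of the defining intersections. Moreover, $W\subseteq E^k_t-c$ iff $W+c\subseteq E^k_t$, and $W+c$ is a variety of the same codimension as $W$. Thus $\mathcal W^{k+1}_r$ is obtained from $\mathcal W^k_r$ by an operator independent of $k$. For each $r$, the decreasing sequence $(\mathcal W^k_r)_k$ is therefore constant as soon as two consecutive terms are equal.

Put $M_r=N^{(6m^2)^r}$. We show by induction on $r$ that this sequence is constant from $k=M_{r+1}$ on. Write $M=M_r$. By the induction hypothesis, the sequences for all smaller codimensions are constant from $M$ on.

Let $(s,W)\in\mathcal W^M_r$, and suppose that $W$ is not a component of $E^M_s$. Then $W$ lies in a component of smaller codimension. That component stays inside every later $E^k_s$, and so does $W$. Hence only pairs $(s,W)$ with $W$ a component of $E^M_s$ can disappear after stage $M$. We count these pairs.

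Unfolding the definition shows that $E^M_s$ is a finite union of intersections of zero sets of members of

$$
\mathcal G=\{\,g(\cdot+c)\mid g\in\mathcal F,\ c\in\mathbb Z^m,\ \|c\|_\infty\le MN/3\,\}.
$$

As $3\le N\le M$, we have $|\mathcal G|\le N(2MN/3+1)^m\le M^{2m+1}$.

Let $W$ be a component of $E^M_s$ of codimension $r$. It lies in one of these intersections, say that of the $V(g)$ with $g\in\mathcal G'$. Start from $W_0=\mathbb C^m$. If $W_i\supsetneq W$, then $W_i\not\subseteq E^M_s$ by maximality of $W$, so some $g\in\mathcal G'$ does not vanish identically on $W_i$. Choose a component $W_{i+1}$ of $W_i\cap V(g)$ that contains $W$. By fact 2, $W_i$ has codimension $i$, so the process ends with $W_r=W$.

Again by fact 2, the varieties obtainable from $\mathbb C^m$ by $i$ such cuts with members of $\mathcal G$ have total degree at most $(N|\mathcal G|)^i$. So $E^M_s$ has at most $M^{(2m+2)m}$ components of codimension $r$.

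Summing over $s$, at most $M^{2m^2+2m+1}$ pairs can disappear after stage $M$. At least one disappears at each step until the sequence becomes constant. It is therefore constant from

$$
M+M^{2m^2+2m+1}\le M^{6m^2}=M_{r+1}
$$

on. This completes the induction. The varieties of codimension $m$ are the points, so the case $r=m$ proves the lemma. ∎

We now put the relations $\sim_k$ in this form. A *matching* for states $q,q'$ is a partition of the disjoint union of their lists of rules, such that the rules in each block share a label. We write a block as $(I,J)$, with $I$ from $q$ and $J$ from $q'$. One side may be empty. Define subsets of $\mathbb C^{2d}$ by $E^0_{q,q'}=\mathbb C^{2d}$ and

$$
E^{k+1}_{q,q'}=\bigcup_{\text{matchings }\pi}\ \bigcap_{(I,J)\in\pi}\Bigl(V(g_{I,J})\cap\bigcap_{\rho\in I,\ \rho'\in J}\bigl(E^k_{q_\rho,q_{\rho'}}-(c_\rho,c_{\rho'})\bigr)\Bigr).
$$

The expression never requires a weight to be nonzero, or different blocks to be inequivalent. This is why it defines a closed set.

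**Lemma 11.** For $u,u'\in\mathbb N^d$, we have $(q,u)\sim_k(q',u')$ iff $(u,u')\in E^k_{q,q'}$.

*Proof.* By induction on $k$, the case $0$ being trivial.

Suppose $(q,u)\sim_{k+1}(q',u')$. Put each inactive rule in a block of its own. Group the active rules by their label and by the $\sim_k$-class into which they lead. For this matching every $g_{I,J}$ vanishes at $(u,u')$, and the remaining conditions hold by the induction hypothesis.

Conversely, let a matching witness $(u,u')\in E^{k+1}_{q,q'}$, and consider one of its blocks. Its two sides have equal total weight, and weights are nonnegative. So either it has no active rule, or it has active rules on both sides. In the second case, the induction hypothesis shows that every active rule on the left and every active rule on the right lead to $\sim_k$-related configurations. By transitivity, all active rules of the block lead into one class. Thus each block contributes equally on both sides, for every label and class. Summing over the blocks gives $(q,u)\sim_{k+1}(q',u')$. ∎

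**Theorem 12 (Depth bound).** In a polynomial system of dimension $d$ bounded by $N$, bisimilarity equals $\sim_k$ for every

$$
k\ge L=N^{(24d^2)^{2d+1}}.
$$

Bisimilarity of two configurations is decidable in time polynomial in $L^d$ and the size of the input.

*Proof.* Apply Lemma 10 with $m=2d$, $S=Q\times Q$, and $\mathcal F$ the set of balance polynomials. By Lemma 11, ${\sim_k}={\sim_L}$ for all $k\ge L$. So $\sim_L$ is bisimilarity.

At most $2|Q|(NL)^d$ configurations are reachable from the two given ones within $L$ steps. For $k=0,\dots,L$, compute $\sim_k$ on those reachable within $L-k$ steps, directly from its definition. Degrees are at most $N$, so the weights involved can be evaluated within the stated time. ∎

### 4.3 The full implicational case

**Theorem 13 (Decidability).** Let $\sigma,\tau$ be implicational sequents of total size $n$ with together at most $d\ge1$ dynamic formulas. If $T(\sigma)$ and $T(\tau)$ agree to depth

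$$
(4n^24^d)^{(24d^2)^{2d+1}},
$$

then they are isomorphic. The same holds for $T^\circ$ and for $T^+$. Each of

$$
T(\sigma)\cong T(\tau),\qquad P(\sigma)\cong P(\tau),\qquad P^+(\sigma)\cong P^+(\tau)
$$

is decidable in time $n^{(2d)^{O(d)}}$. This is polynomial for fixed $d$, and gives the bound $2^{2^{O(n\log n)}}$ in general.

*Proof.* Apply Theorem 12 to the system of Proposition 8. By Lemma 7, agreement to the stated depth implies agreement to every depth, and Lemma 5 gives an isomorphism. Lemma 3 covers the posets. For the time bound, note that $n\ge2$, so $4n^24^d\le n^{2d+4}$. One can always take $d\le n$. ∎

The method also describes the effect of all co-contractions at once.

**Corollary 14.** Given distinct formulas $H_1,\dots,H_e$, let $\Gamma_u$ declare $u_i$ variables of type $H_i$. For atoms $p,q$, the set

$$
\{(u,u')\in\mathbb N^{2e}\mid T(\Gamma_u\Rightarrow p)\cong T(\Gamma_{u'}\Rightarrow q)\}
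$$

is the intersection of $\mathbb N^{2e}$ with a computable finite union of rational affine subspaces.

*Proof.* In the construction of Proposition 8, give every subformula a counter holding its full multiplicity, so that $m(H)=0$. Drop the component $U$, which is not needed for $T$. All balance polynomials are affine, so $L$ iterations compute $E^L_{p,q}$ as a finite union of rational affine subspaces. Set the counters of the additional subformulas to zero, and use Lemma 11 and Theorem 12. ∎

## 5 Lower bounds

Contexts only grow during search. The difference between two multiplicities, however, can move in both directions, and an isomorphism can test whether it is zero.

### 5.1 Test systems

A *test system* has finitely many unknown predicates on $\mathbb Z^h$. Each unknown $X$ has one equation for $X(v)$, whose right-hand side is one of

$$
\mathsf{false},\qquad v_i=0,\qquad Y(v\pm\mathbf e_i),\qquad Y(v)\wedge Z(v),\qquad Y(v)\vee Z(v).
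$$

Here $\mathbf e_i$ is the $i$-th unit vector. Let $X^0$ be true everywhere, and obtain $X^{k+1}$ by evaluating the right-hand side with the $k$-th approximants. We say that $X(v)$ *holds* if every $X^k(v)$ is true. The approximants decrease, and their limit is the greatest solution of the equations.

An *alternating vector addition system* has finitely many states, among them $q_0$ and $q_f$. It has unary rules $q\xrightarrow{\pm\mathbf e_i}q'$ and fork rules $q\to q'\wedge q''$. Its *winning* pairs $(q,v)$, with $v\in\mathbb N^h$, are derived inductively:

- every $(q_f,v)$ is winning;
- $(q,v)$ is winning if $q\xrightarrow{c}q'$, $v+c\in\mathbb N^h$, and $(q',v+c)$ is winning;
- $(q,v)$ is winning if $q\to q'\wedge q''$ and both $(q',v)$ and $(q'',v)$ are winning.

We use two published results. Deciding whether $(q_0,0)$ is winning is 2-EXPTIME-complete (Courtois and Schmitz [4]). And for each $j$ there is a system without forks, of size polynomial in $j$, in which $(q_0,0)$ is winning, but only by derivations of height at least $2^{2^j}$ (Lipton [17]). Unit updates are no restriction: an update written in binary can be carried out by a loop whose binary counter is kept in pairs of complementary coordinates.

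**Lemma 15.** From an alternating vector addition system one can compute in polynomial time a test system and an unknown $X$ such that $X(0)$ holds iff $(q_0,0)$ is not winning. If $X^k(0)$ is false, then $(q_0,0)$ has a derivation of height at most $k$.

*Proof.* Take an unknown $\mathit{Lose}_q$ for each state, with $\mathit{Lose}_{q_f}(v)=\mathsf{false}$. For $q\ne q_f$, let $\mathit{Lose}_q(v)$ be a conjunction over the rules of $q$. An increment, a decrement and a fork contribute, respectively,

$$
\mathit{Lose}_{q'}(v+\mathbf e_i),\qquad v_i=0\vee\mathit{Lose}_{q'}(v-\mathbf e_i),\qquad\mathit{Lose}_{q'}(v)\vee\mathit{Lose}_{q''}(v).
$$

Auxiliary unknowns bring these equations into the required form. An empty conjunction is expressed by $Y(v)=Y(v)\wedge Y(v)$.

If $(q,v)$ is winning, then $\mathit{Lose}_q(v)$ fails, by induction on the derivation. Conversely, let $\mathit{Lose}^k_q(v)$ be false with $v\in\mathbb N^h$. Then either $q=q_f$, or the conjunct of some rule is false for approximants of index below $k$. For a decrement this forces $v_i\ne0$, so $v-\mathbf e_i\in\mathbb N^h$. Induction on $k$ gives a derivation of $(q,v)$ of height at most $k$. Take $X=\mathit{Lose}_{q_0}$. ∎

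### 5.2 Hardness of isomorphism

We turn a test system into a context $\Gamma$. It uses *counter atoms* $a_i,b_i$ for $1\le i\le h$, and declares one variable of each of these types. Every other atom $p$ is specified by an equation

$$
p=[G_1,\dots,G_k]_j,\qquad j\ge1 .
$$

This means that $\Gamma$ declares $j$ variables of type $p$ and, for each $i$, a separate variable of type $G_i\supset p$. Each $G_i$ is an atom $q$, or a formula $c\supset q$ with $c$ a counter atom. A nested bracket stands for a fresh atom specified by that bracket.

For $u=(u^+,u^-)\in\mathbb N^{2h}$, let $T(G,u)$ be the search tree of $G$ in the context $\Gamma$ extended by $u^+_i$ variables of type $a_i$ and $u^-_i$ variables of type $b_i$. By Definition 1,

$$
T(p,u)=[T(G_1,u),\dots,T(G_k,u)]_j,\qquad T(a_i,u)=[\,]_{1+u^+_i},\qquad T(b_i,u)=[\,]_{1+u^-_i}.
$$

Also $T(c\supset q,u)=T(q,u')$, where $u'$ is $u$ with the coordinate of $c$ increased by one.

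Each unknown $X$ gets two atoms $X_{\mathsf l},X_{\mathsf r}$, specified as follows.

| $X(v)$ | $X_{\mathsf l}$ | $X_{\mathsf r}$ |
|---|---|---|
| $\mathsf{false}$ | $[\,]_2$ | $[\,]$ |
| $v_i=0$ | $[a_i]$ | $[b_i]$ |
| $Y(v+\mathbf e_i)$ | $[a_i\supset Y_{\mathsf l}]$ | $[a_i\supset Y_{\mathsf r}]$ |
| $Y(v-\mathbf e_i)$ | $[b_i\supset Y_{\mathsf l}]$ | $[b_i\supset Y_{\mathsf r}]$ |
| $Y(v)\wedge Z(v)$ | $[Y_{\mathsf l},Y_{\mathsf l},Z_{\mathsf l}]$ | $[Y_{\mathsf r},Y_{\mathsf r},Z_{\mathsf r}]$ |
| $Y(v)\vee Z(v)$ | $[[Y_{\mathsf l},Z_{\mathsf l}],[Y_{\mathsf r},Z_{\mathsf r}]]$ | $[[Y_{\mathsf l},Z_{\mathsf r}],[Y_{\mathsf r},Z_{\mathsf l}]]$ |

**Lemma 16.** Let $v=u^+-u^-$.

1. If $T(X_{\mathsf l},u)\cong T(X_{\mathsf r},u)$, then $X^k(v)$ is true for every $k$.
2. If $X^k(v)$ is true, then $T(X_{\mathsf l},u)$ and $T(X_{\mathsf r},u)$ agree to depth $k$.

Hence the two trees are isomorphic iff $X(v)$ holds.

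*Proof.* Both parts go by induction on $k$, simultaneously for all $X$ and $u$. Two bracketed trees are isomorphic iff they have the same index and the same multiset of entries up to isomorphism. If they have the same index and their entries can be paired so as to agree to depth $k$, they agree to depth $k+2$. This settles the first four rows. In the last two rows, we let an atom stand for its tree at $u$.

For conjunction, an isomorphism matches the class that occurs at least twice on the left with the class that occurs at least twice on the right. So $Y_{\mathsf l}\cong Y_{\mathsf r}$, and cancelling gives $Z_{\mathsf l}\cong Z_{\mathsf r}$. This proves the step for part 1. For part 2, pair the entries in the order written.

For disjunction, an isomorphism matches $[Y_{\mathsf l},Z_{\mathsf l}]$ with $[Y_{\mathsf l},Z_{\mathsf r}]$ or with $[Y_{\mathsf r},Z_{\mathsf l}]$. Cancelling the common entry gives $Z_{\mathsf l}\cong Z_{\mathsf r}$ or $Y_{\mathsf l}\cong Y_{\mathsf r}$, as part 1 requires. For part 2, pair the inner brackets in the order written if $Z^k(v)$ is true, and crosswise if $Y^k(v)$ is true.

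The last claim follows with Lemma 5. ∎

**Theorem 17 (Completeness).** The three isomorphism problems of Theorem 13 are 2-EXPTIME-complete under polynomial-time reductions. Hardness holds for formulas of order at most $3$ in whose search every goal is provable and every alternative has at most one subgoal.

Moreover, for some $\varepsilon>0$ and infinitely many $n$, there are two such formulas of total size at most $n$ whose search trees agree to depth $2^{2^{n^\varepsilon}}$ and are not isomorphic.

*Proof.* Membership is Theorem 13. By Lemmas 15 and 16, the sequents $\Gamma\Rightarrow X_{\mathsf l}$ and $\Gamma\Rightarrow X_{\mathsf r}$ have isomorphic search trees iff $(q_0,0)$ is not winning. The construction takes polynomial time, and 2-EXPTIME is closed under complement.

Every hypothesis has the form $p$, $q\supset p$ or $(c\supset q)\supset p$. So discharging $\Gamma$ gives formulas of order at most $3$. Every atom is the type of a variable of $\Gamma$, so every goal is provable and $T=T^\circ=T^+$. By Lemma 3, the reduction serves for all three problems.

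For the last claim, start from Lipton's $j$-th system. By Lemma 15, $X(0)$ fails, but $X^k(0)$ is true for all $k<2^{2^j}$. Lemma 16 gives the required formulas, of size polynomial in $j$. ∎

### 5.3 Undecidability of embedding

Write $S\le S'$ if $S$ embeds into $S'$. Finitely branching trees that embed into each other have isomorphic truncations, so they are isomorphic. Mutual embeddability of search trees is therefore decidable, but one direction alone is not.

**Theorem 18.** The problem $T(\sigma)\le T(\tau)$ is $\Pi^0_1$-complete, already for the class of formulas in Theorem 17.

*Proof.* Membership follows from Lemma 5, since truncations are finite and computable.

For hardness, consider test systems in which the test $v_i=0$ is replaced by the two tests $v_i\le0$ and $v_i\ge1$. These express non-halting of a deterministic two-counter machine started at zero, which is $\Pi^0_1$-complete [19]. Put $\mathit{Run}_q(v)=\mathsf{false}$ for the halting state, and $\mathit{Run}_q(v)=\mathit{Run}_{q'}(v+\mathbf e_i)$ for an increment. For a conditional decrement, put

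$$
\mathit{Run}_q(v)=\bigl(v_i\le0\wedge\mathit{Run}_{q'}(v)\bigr)\vee\bigl(v_i\ge1\wedge\mathit{Run}_{q''}(v-\mathbf e_i)\bigr).
$$

An embedding sends alternatives with a child to alternatives with a child. Hence $[S]_j\le[S']_{j'}$ iff $j\le j'$ and $S\le S'$. Define

$$
\langle S_1,S_2\rangle=\bigl[\,[[S_1]_1]_2,\ [[S_2]_2]_1\,\bigr].
$$

The indices prevent an embedding from exchanging the two entries. So $\langle S_1,S_2\rangle\le\langle S'_1,S'_2\rangle$ iff $S_1\le S'_1$ and $S_2\le S'_2$.

Keep the rows of the previous table for $\mathsf{false}$ and for the shifts, and replace the others by these.

| $X(v)$ | $X_{\mathsf l}$ | $X_{\mathsf r}$ |
|---|---|---|
| $v_i\le0$ | $[a_i]$ | $[b_i]$ |
| $v_i\ge1$ | $[b_i\supset b_i]$ | $[a_i]$ |
| $Y(v)\wedge Z(v)$ | $\langle Y_{\mathsf l},Z_{\mathsf l}\rangle$ | $\langle Y_{\mathsf r},Z_{\mathsf r}\rangle$ |
| $Y(v)\vee Z(v)$ | $[\langle Y_{\mathsf l},Z_{\mathsf l}\rangle]$ | $[\langle Y_{\mathsf r},Z_{\mathsf l}\rangle,\langle Y_{\mathsf l},Z_{\mathsf r}\rangle]$ |

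In the first two rows, the left tree embeds into the right one iff $1+u^+_i\le1+u^-_i$ and $2+u^-_i\le1+u^+_i$, respectively. In the third it does so iff both $Y_{\mathsf l}\le Y_{\mathsf r}$ and $Z_{\mathsf l}\le Z_{\mathsf r}$. In the fourth it does so iff at least one of these holds.

Thus the relations $T(X_{\mathsf l},u)\le T(X_{\mathsf r},u)$ satisfy the equations. By induction on $k$, they imply $X^k(u^+-u^-)$. Conversely, the same pairings show by induction on $k$ that $X^k(u^+-u^-)$ yields an embedding of the truncation at depth $k$. By Lemma 5, $T(X_{\mathsf l},0)\le T(X_{\mathsf r},0)$ iff $X(0)$ holds. ∎

## 6 Application to Petri nets

A *labelled mass-action Petri net* has $d$ places and finitely many transitions. A transition $t$ has a label, input and output vectors $\mathrm{in}_t,\mathrm{out}_t\in\mathbb N^d$, and a rational constant $\kappa_t>0$. Numbers are written in binary. At a marking $u\in\mathbb N^d$, the transition leads to $u-\mathrm{in}_t+\mathrm{out}_t$ with rate

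$$
f_t(u)=\kappa_t\prod_{i=1}^d\binom{u_i}{\mathrm{in}_{t,i}} .
$$

This is the standard stochastic semantics of chemical reaction networks. The set of reachable markings may be infinite. *Markovian bisimilarity*, the strong equivalence of [10], is bisimilarity in the sense of Section 3 with rates as weights.

**Theorem 19.** Markovian bisimilarity of two markings of a labelled mass-action Petri net is 2-EXPTIME-complete. Hardness holds with one label, all constants equal to $1$, and at most two input tokens per transition, where distinct transitions may have the same input and output.

*Proof.* Each $f_t$ is a polynomial. On $\mathbb N^d$ it is nonnegative, and it is positive exactly when $u\ge\mathrm{in}_t$. So the net is a polynomial system with one state. If the input has size $n$, then $d\le n$ and there are at most $4^n$ balance polynomials. Degrees and shifts are at most $2^{O(n)}$. Theorem 12 gives the time bound $2^{2^{O(n\log n)}}$.

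For hardness, take the context $\Gamma$ of Section 5.2. Use a place $\hat p$ for every atom $p$, and a further place $c$ for every counter atom $c$. A declaration of type $p$, $q\supset p$ or $(c\supset q)\supset p$ gives, respectively, a transition

$$
\hat p\to\emptyset,\qquad\hat p\to\hat q,\qquad\hat p\to\hat q+c .
$$

Add $\hat c+c\to\emptyset$ for each counter atom $c$.

The marking with a single token on $\hat p$ unfolds to $T(p,0)$, except that each alternative with a child is merged with that child. Every goal has a child, so $T(p,0)$ is recovered by subdividing each edge whose lower end is not a leaf. By Lemmas 5 and 7 and Theorem 12, the markings $\hat X_{\mathsf l}$ and $\hat X_{\mathsf r}$ are bisimilar iff $T(X_{\mathsf l},0)\cong T(X_{\mathsf r},0)$. The reduction of Theorem 17 now applies. ∎

## 7 Conclusion

Solution spaces for intuitionistic implication can be compared exactly, with every copy of every hypothesis taken into account. Isomorphism is 2-EXPTIME-complete, with or without pruning, and embedding is undecidable. The difference comes from the kind of condition each places on multiplicities. Isomorphism imposes equations, which define Zariski-closed sets. Embedding imposes inequalities, which can test a counter both for being zero and for being nonzero.

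The closest earlier work is that of Espírito Santo, Matthes and Pinto. Solution spaces and co-contraction are from [6]. In [7] they use their finitary representation to decide inhabitation and finiteness, and to count the inhabitants when there are finitely many. Takahashi, Akama and Hirokawa [24] describe normal proofs by grammars that merge variables of equal type, and David and Zaionc [5] count proofs in richer propositional logics. The isomorphism problem is not posed in [6], and we know of no earlier treatment of it. It differs from λ-definable isomorphism of types [2], which for implication only permutes premises and so does not relate the formulas of Example 4.

For other classes of infinite trees, Lohrey and Mathissen [18] show that isomorphism of regular trees is P-complete or EXPTIME-complete, depending on the presentation. Kuske, Liu and Lohrey [15] show that it is undecidable for automatic trees. Jančar [12] proved ordinary bisimilarity of labelled Petri nets undecidable. Theorem 19 does not conflict with this, because being enabled is not a polynomial function of the marking, whereas the number of ways to fire is. For reaction networks, Cardelli, Tribastone, Tschaikowski and Vandin [3] give an efficient sufficient criterion for lumping states, based on partitions of the species. Theorem 19 decides bisimilarity itself, for arbitrary pairs of markings.

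Several ingredients of the proofs are known. Deciding equivalence through chains of polynomial ideals is the method of Seidl, Maneth and Kemper [22] and of Benedikt, Duff, Sharad and Worrell [1], among others. Bounding such a chain one dimension at a time appears in Novikov and Yakovenko [20] and in [1]. Lazić and Schmitz [16] give a similar account of Rackoff's bound [21] for coverability. Lemma 10 applies this idea in the presence of the unions that matchings require. Its bound stays doubly exponential because, in fixed dimension, $k$ steps produce only polynomially many translates. The Boolean gadgets of Section 5 are variants of those used for tree isomorphism [14] and in defender's forcing [13].

The results on proof search concern the propositional implicational fragment only. The next case to study is the first-order fragment with only positive universal quantifiers. Provability is still decidable there, but the search creates unboundedly many distinct hypotheses, so Lemma 10 does not apply. We leave its isomorphism problem open.
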